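# Planning in Markov Decision Processes with Tied Actions: A Median Law for the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose MDP-Audit, a trajectory-based planner for MDPs with horizon $H$, $K$ actions and at most $B$ successors per action. Existing gap-dependent bounds charge for every trajectory made of optimal actions. When $\kappa\ge2$ actions tie in each state and the gap at the root is $\Delta$, their leading term is $(B\kappa)^{H-1}/\Delta^2$. We prove, with matching upper and lower bounds, that the right base of this exponential is the **median of $\kappa$, $B$ and $\kappa\sqrt B$**. The same method checks an untrusted policy. If that policy is optimal, about $\max(B,K)^{H-1}/\Delta^2$ episodes per root action suffice on any MDP, whatever its deeper gaps. We also determine the cost of this check for every transition tree.

## 1 Introduction

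A Monte-Carlo planner simulates trajectories from a state $s_1$ and then recommends an action for that state. In the fixed-confidence setting it must also rule out that another first action, followed by some unexplored policy, is much better.

Jonsson et al. [1] introduced MDP-GapE for this task and bounded its visits to each state-action pair in terms of the pair's sub-optimality gap. Below the root, this bound is vacuous when the gap is zero. Zero gaps are common: moves commute, actions are redundant, and rewards are constant on large regions. If $\kappa$ actions tie in each state, MDP-GapE can pay for all $(B\kappa)^{H-1}$ tied trajectories (Lemma 1). We ask whether this is necessary: *what does a tree of ties cost?*

The answer is $\lambda^{H-1}/\Delta^2$ episodes, where for $\kappa\ge 2$

$$
\lambda=\operatorname{median}\big(\kappa,\,B,\,\kappa\sqrt B\big)=
\begin{cases}\kappa & \text{if } B\le\kappa,\\ B&\text{if }\kappa\le B\le\kappa^2,\\ \kappa\sqrt B&\text{if } B\ge\kappa^2.\end{cases}
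$$

Informally, suppose that the apparent ties hide a better policy. Draw a deterministic policy at random. The trajectories it shares with the hidden one form a branching process with mean offspring $B/\kappa$. Playing it $B^{H-1}/\Delta^2$ times measures all its final states, and one shared trajectory is enough to refute the ties.

If $B>\kappa$, the process survives with constant probability and a few draws suffice. If $B<\kappa$, we need about $(\kappa/B)^{H-1}$ draws. If $B>\kappa^2$, the overlap is so large that a quadratic statistic detects it before any single state is measured accurately.

**Related work** Sparse Sampling [2], TrailBlazer [3] and multilevel methods [4] restart the simulator at intermediate states, which we do not allow. The closest trajectory-based guarantees are those of [1] and of Shah et al. [5], who identify a whole policy in a tree MDP and pay one term per terminal state.

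Experimental design yields instance-dependent bounds for policy identification [6–8]. These are nearly sharp as the risk $\delta$ vanishes. At constant risk they pay for the logarithm of the number of policies, which is of order at least $B^{H-1}$ on a tied tree (Table 1). For regret, terms linear in the number of tied pairs appear in [9, 10]. Separating exploration from verification is an idea of Karnin [11], and verification of untrusted hypotheses is studied in [12].

*Table 1: Leading terms on a fully tied tree with two root actions, for $\epsilon=\Delta$ and constant $\delta$. Logarithms and polynomials in $H$ are omitted.*

| Algorithm | Episodes | Remarks |
|---|---|---|
| MDP-GapE [1] | $(B\kappa)^{H-1}/\Delta^2$ | tight for this algorithm, Lemma 1 |
| PEDEL [6] | $(B\kappa)^{H-1}/\Delta^2$ | outputs a policy |
| MDP-Audit | $\lambda^{H-1}/\Delta^2$ | Theorem 1 |
| Lower bound | $\lambda^{H-1}/\Delta^2$ | Theorem 3 |

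Our proofs borrow the second-moment method for percolation on trees [13], collision statistics and random-sign priors [14, 15], Levin's allocation of work across scales [16], balanced exploration policies [17], and moment matching [18, 19]. The transition at $B=\kappa^2$ is an instance of the sparse/dense boundary in signal detection [20].

**Contributions** First, we give a gap-dependent bound whose leading term has base $\lambda$ (Theorem 1), and show that no adaptive planner improves this base (Theorem 3). In particular, when $B\le\kappa$ the base is the same as for deterministic transitions. Second, we study planners that receive a policy they cannot trust. We express the cost of checking an optimal policy as a sum of exponentiated Rényi entropies, and prove this formula tight on every transition tree (Theorems 2 and 4).

## 2 Learning Framework and Notation

We use the model of [1] without discounting, since a discount can be absorbed into the rewards. Rewards lie in $[0,1]$, $H,K\ge2$, and $D:=H-1$.

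We unroll the MDP into a tree. A *node* $s$ is a feasible history of states and actions ending in a state. Its depth is $|s|\in\{0,\dots,D\}$, and $p(s)$ is the product of the transition probabilities along it. A *pair* $v=(s,a)$ inherits the depth of $s$ and the value of any function defined on nodes. We write $v'\succeq v$ if $v'$ equals or descends from $v$.

A policy $\sigma$ assigns an action to each node. We write $v\in\sigma$ if $\sigma$ chooses all the actions in $v$, and $\sigma_d$ for the set of such pairs at depth $d$. Thus

$$|\sigma_d|\le B^d,\qquad \sum_{v\in\sigma_d}p(v)=1 .$$

The gap of a pair is $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$. Let $\Delta$ be the gap of the second-best root action, and let $\bar\Delta_a=\Delta(s_1,a)\vee\Delta\vee\epsilon$.

**$(\epsilon,\delta)$-correct planning** In each episode the planner picks a policy and observes one trajectory from $s_1$, with its rewards. It is $(\epsilon,\delta)$-correct if, on every MDP, with probability at least $1-\delta$ it stops and outputs an action $\hat a$ with $\Delta(s_1,\hat a)\le\epsilon$. The number of episodes is $\tau$.

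We take $0<\epsilon\le1$ and $\delta\le1/10$. The symbols $\tilde O$ and $\tilde\Omega$ hide fixed polynomials in $H$, $\log(BK)$ and $\log(2H/(\Delta\vee\epsilon))$.

**A baseline** In the *flat MDP*, every non-root node has $\kappa\ge2$ actions, and every transition is uniform on $B$ new states. Root action $a$ pays the constant $1-\Delta(s_1,a)$, intermediate rewards are zero, and last rewards are Bernoulli$(1/2)$. The following lemma is proved in Appendix F.

**Lemma 1.** *Replace the last rewards of the flat MDP by the constant $1/2$, and assume $\max_a\bar\Delta_a\le1/8$. With probability at least $1-\delta$, MDP-GapE uses at least $\frac1{50}\sum_a(B\kappa)^D/\bar\Delta_a^2$ episodes.*

**Structure of the transition tree** For a pair $v$ and a root action $a$, define

$$
R(v)=\max_{\sigma\ni v}\Big(\sum_{v'\in\sigma_D,\ v'\succeq v}\sqrt{p(v')}\Big)^2,\qquad W_a=\sum_{v\succeq(s_1,a)}R(v).
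$$

The quantity $\log(R(v)/p(v))$ is the largest Rényi entropy of order $1/2$ of the trajectory after $v$. Cauchy–Schwarz gives

$$
R(v)\le B^{D-|v|}p(v),\qquad W_a\le\sum_{j=0}^DK^jB^{D-j}\le H\max(B,K)^D. \tag{1}
$$

The first two inequalities are equalities on the full tree with uniform transitions.

## 3 The MDP-Audit Algorithm

In the algorithm and its analysis we divide rewards and $\epsilon$ by $H$, so that returns lie in $[0,1]$. This changes only hidden factors.

The main routine, $\mathtt{Estimate}(a,\theta)$, estimates $Q^\star(s_1,a)$ to accuracy $\theta\le1/2$. It treats $a$ as the only root action and uses

$$\beta=\frac{\theta}{132H},\qquad L=\lceil C_0H\log(BK/\theta)\rceil,$$

where $C_0$ is a large absolute constant. It maintains a policy $\pi$ and a *menu* of candidate actions at each node. We write $k$ for the largest menu size. An *audit* tests whether a policy built from the menus beats $\pi$.

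**Probes** A *probe of $\sigma$ at depth $d\ge1$* follows $\sigma$ to a node $s$ of depth $d$. It plays $\sigma(s)$ or $\pi(s)$ according to a fair coin, and then follows $\pi$. It reports $s$ and the reward $Z$ collected from $s$ onward, with sign $+$ in the first case and $-$ in the second. For $v=(s,\sigma(s))\in\sigma_d$,

$$\mathbb E\big[Z\,\mathbb 1\{s\text{ is reported}\}\big]=x(v):=\tfrac12\,p(s)\big(Q^\pi(v)-V^\pi(s)\big).$$

In a batch of probes, $N(s)$ counts the reports of $s$ and $S(s)$ is the sum of their values.

**Scan audit** This audit uses a distribution $\rho(\cdot|s)$ with full support on each menu, weights $b(s)>0$, and a number $W$. We draw $\sigma\sim\rho$ independently across nodes, and put $\rho(v)=\mathbb P(v\in\sigma)$. The inputs are *admissible* if, for all menu policies $\sigma$, depths $d$ and nodes $s$,

$$
\sum_{v\in\sigma_d}b(v)\le1,\qquad p(s)\le W\big(p(s)+b(s)\big)^2,\qquad \sum_{v\in\sigma}\frac{R(v)}{\rho(v)}\le W. \tag{2}
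$$

By default, $\rho$ is uniform, $b(s)=B^{-|s|}$ and $W=H\max(B,k)^D$. These inputs are admissible for every $p$, by (1) and $(p+b)^2\ge4pb$.

Let $J=\lceil\log_2(8LW/\beta^2)\rceil$. For each $d\in[D]$ and $u\in\{2,4,\dots,2^J\}$, run $\lceil4L^2J^2W/(\beta^2u)\rceil$ blocks. A block draws one $\sigma\sim\rho$ and probes it $u$ times at depth $d$. With $m(s)=N(s)+3L$, the audit rejects if, in some block, some node satisfies

$$S(s)>\beta\big(2m(s)+u\,b(s)\big)+4\sqrt{m(s)L}. \tag{3}$$

Otherwise it accepts. Its budget is $\tilde O(W/\theta^2)$ episodes.

**Collision audit** This audit uses the default $\rho$ and $b$, and weights $q(s)$. The weights are admissible if $q\ge p+b$ and $\sum_{v\in\sigma_d}q(v)\le11$ for all $\sigma,d$.

Let $e_0=16\beta^2k^{-D}$ and $J'=\lfloor\log_2(4/e_0)\rfloor$. For each $d\in[D]$ and $t\in\{2^{-1},\dots,2^{-J'}\}$, run $\lceil4LJ't/e_0\rceil$ blocks. A block draws one $\sigma\sim\rho$ and computes $8L$ independent copies of

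$$T=\frac1{u^2}\sum_s\frac{S(s)S'(s)}{q(s)},\qquad u=\lceil64B^{D/2}/t\rceil,$$

where $S,S'$ come from two independent batches of $u$ probes of $\sigma$ at depth $d$. The audit rejects if, in some block, at least half of the copies exceed $t/2$. Its budget is $\tilde O((k\sqrt B)^D/\theta^2)$.

**Building the menus** Run $n$ episodes with uniformly random actions below the root, and let $\zeta=4L(BK)^D/n$. We use importance weighting as in [21].

Let $\hat p(s)$ be the empirical frequency of $s$, multiplied by the numbers of actions at its strict ancestors. Let $I_i\le K^D$ be the product of the numbers of actions along episode $i$, and let $G_i(s)$ be its reward from $s$ onward. Define

$$
\hat X(s,a')=\max_{\sigma:\,\sigma(s)=a'}\frac1n\sum_{i=1}^n I_i\,G_i(s)\,\mathbb 1\{i\text{ visits }s\text{ and follows }\sigma\text{ from }s\},
$$

$$\bar p(s)=2\hat p(s)+4\zeta b(s),\qquad w(s)=2\sqrt{\zeta b(s)\bar p(s)},\qquad q(s)=\bar p(s)+b(s).$$

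The maximum is computed by backward induction. Let $\pi(s)$ maximize $\hat X(s,\cdot)$. If $w(s)\le\beta b(s)$, we call $s$ *light* and give it the menu $\{\pi(s)\}$. Otherwise its menu is $\{a':\hat X(s,a')\ge\hat X(s,\pi(s))-2w(s)\}$.

**The routine** $\mathtt{Estimate}$ starts from the least power of two $n$ with $\zeta\le\beta/4$, so that unvisited nodes are light. It repeats the following round with fresh samples.

1. Build the menus. If $w(s_1)\le\theta$, return $\hat X(s_1,a)$.
2. Run each audit whose budget is at most $n$.
3. If $k=1$ or some audit accepts, return the average return of $\lceil2L/\theta^2\rceil$ episodes of $\pi$. Otherwise double $n$.

**MDP-Audit** At the root we use successive elimination [22]. Phase $i\ge1$ has accuracy $\theta_i=2^{-i}$. For each remaining action $a$, interleave $10\lceil5\log(2Ki^2/\delta)\rceil$ copies of $\mathtt{Estimate}(a,\theta_i)$, one episode at a time. Once 70% have returned, take the median of their answers.

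Discard the actions whose median is more than $2\theta_i$ below the largest. Stop when one action remains or $2\theta_i\le\epsilon$, and recommend the action with the largest median.

## 4 Analysis of MDP-Audit

**High probability event** Appendices A and B list the deviations that can spoil a call to $\mathtt{Estimate}$. Each has conditional probability at most $4e^{-L}$. Step 1 bounds $n$ deterministically, so there are at most $(HL/\theta)^{O(1)}(BK)^{O(H)}$ of them. For $C_0$ large enough, the event $\mathcal E$ that none occurs has probability at least $0.9$.

### 4.1 Correctness

The key fact is that a random policy is likely to meet any large part of a fixed policy.

**Lemma 2.** *Assume (2). If $\sigma^\star$ is a menu policy and $F\subseteq\sigma^\star_d$, then $\sigma\sim\rho$ contains a pair of $F$ with probability at least $\big(\sum_{v\in F}\sqrt{p(v)}\big)^2/W$.*

*Proof.* Let $Y=\sum_{v\in F}\sqrt{p(v)}\,\mathbb 1\{v\in\sigma\}/\rho(v)$, so that $\mathbb EY=\sum_F\sqrt{p(v)}$. Two pairs $v',v''\in F$ both follow $\sigma^\star$, so their paths can separate only at a transition. If $v$ is their last common pair, then $\mathbb P(v',v''\in\sigma)=\rho(v')\rho(v'')/\rho(v)$. Grouping by $v$,

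$$\mathbb EY^2\le\sum_{v\in\sigma^\star}\frac1{\rho(v)}\Big(\sum_{v'\in F,\ v'\succeq v}\sqrt{p(v')}\Big)^2\le\sum_{v\in\sigma^\star}\frac{R(v)}{\rho(v)}\le W.$$

The second step passes from depth $d$ to depth $D$ by subadditivity of the square root. Finally, $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

The next two lemmas are proved in Appendices A and B.

**Lemma 3.** *On $\mathcal E$, the following hold for admissible inputs.*

1. *Each audit rejects if some menu policy has value larger than $V^\pi(s_1)+64D\beta$.*
2. *The scan audit accepts if $x\le\beta(p+b)$ on all menu pairs.*
3. *The collision audit accepts if $|x|\le\frac12\beta k^{-D/2}(p+b)$ on all menu pairs.*

**Lemma 4.** *On $\mathcal E$, in every round:*

1. *$|\hat X(s,a')-p(s)Q^\star(s,a')|\le w(s)$ for all pairs, and $q$ is admissible;*
2. *some menu policy has value at least $Q^\star(s_1,a)-2D\beta$;*
3. *every menu pair satisfies $p(v)\Delta(v)^2\le640\,\zeta b(v)$.*

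Hence, on $\mathcal E$, an answer returned in step 1 is $\theta$-accurate. A policy evaluated in step 3 is within $66D\beta\le\theta/2$ of optimal. By Hoeffding's inequality its evaluation errs by more than $\theta/2$ with probability at most $2e^{-L}$, and we include this deviation in the list defining $\mathcal E$. So $\mathtt{Estimate}$ is $\theta$-accurate on $\mathcal E$, on every MDP.

### 4.2 Sample Complexity

Set $\lambda=1$ if $\kappa=1$. Let $\omega=1$ if $B\le\kappa^2$, and $\omega=\kappa^{-D/2}$ otherwise.

**Theorem 1.** *MDP-Audit is $(\epsilon,\delta)$-correct. Let $\kappa\ge1$ and $g\in(0,1]$ be such that, at every non-root node, at most $\kappa$ actions have gap less than $g$, and these gaps are at most $\eta:=\omega(\Delta\vee\epsilon)/(1056H^2)$. Then, with probability at least $1-\delta$,*

$$
\tau=\tilde O\left(\sum_a\left[\frac{\lambda^{H-1}}{\bar\Delta_a^2}+\frac{(BK)^{H-1}}{\bar\Delta_a\,(\bar\Delta_a\vee\omega g)}\right]\log\frac1\delta\right).
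$$

The hypothesis always holds with $\kappa$ the largest number of optimal actions at a non-root node, and $g$ the smallest positive gap below the root, capped at $1$. The tolerance $\eta$ also allows approximate ties. The algorithm knows neither $\kappa$ nor $g$.

Up to hidden factors, the bound is never worse than Corollary 1 of [1]. It improves on it once $\bar\Delta_a\ll\omega g$, provided $\lambda<BK$. The first term dominates at $\bar\Delta_a=\omega g(\lambda/(BK))^D$, where for constant $g$ the hidden factors are still polynomial in $H\log(BK)$.

**Planning with an untrusted policy** The second term pays for finding $\pi$. Suppose instead that a policy $\pi$ is supplied, for instance by a trained network. We then begin $\mathtt{Estimate}$ with a scan audit of $\pi$, with all actions in the menus. If it accepts, we evaluate $\pi$ as in step 3. Otherwise we proceed as before.

**Theorem 2.** *This planner is $(\epsilon,\delta)$-correct for every supplied $\pi$. If $V^\star(s)-V^\pi(s)\le(\Delta\vee\epsilon)/(528H)$ at all non-root nodes, then with probability at least $1-\delta$,*

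$$\tau=\tilde O\Big(\sum_a\frac{\max(B,K)^{H-1}}{\bar\Delta_a^2}\log\frac1\delta\Big).$$

*If the transitions are known, other audit inputs replace $\max(B,K)^{H-1}$ by $W_a$.*

This bound has no second term and assumes nothing about the deeper gaps. For $B=K$, its exponential factor is the square root of that in [1]. It also caps every instance-dependent lower bound, since for each MDP some correct planner has an optimal policy of that MDP built in.

## 5 Lower Bounds

Both results apply to fully adaptive planners that know the transitions. Rewards are on their original scale, and $c>0$ is a small absolute constant.

**Theorem 3.** *On the flat MDP with $\max_a\bar\Delta_a\le c\,(H\log(BK))^{-3}$, every $(\epsilon,\delta)$-correct planner satisfies, with probability at least $1/9$,*

$$\tau=\tilde\Omega\Big(\sum_a\lambda^{H-1}/\bar\Delta_a^2\Big).$$

**Theorem 4.** *Fix a transition tree whose last nodes each have at least two actions, a policy $\pi$, and root gaps with $\max_a\bar\Delta_a\le c\,(H\log(BK))^{-3}\min_sp(s)$. For every $(\epsilon,\delta)$-correct planner, there are rewards with these root gaps such that $\pi$ is optimal at all non-root nodes and, with probability at least $1/9$,*

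$$\tau=\tilde\Omega\Big(\sum_aW_a/\bar\Delta_a^2\Big).$$

Thus, when $B>K^2$, certifying that all actions tie is exponentially cheaper than certifying that a given policy is optimal. The respective bases are $K\sqrt B$ and $B$.

## 6 Conclusion

In the leading term of the sample complexity, the branching factors of tied actions and of chance combine through $\operatorname{median}(\kappa,B,\kappa\sqrt B)$. For checking an optimal policy they combine through a maximum, refined on each tree by $W_a$. These rates are tight at constant risk. We do not claim that the dependence on $\delta$ or the second term of Theorem 1 is optimal, and the constants are not tuned for practice.

## A Correctness of the Audits

We prove Lemma 3. Inequalities (G1) and (G2) are stated in Appendix G.

Telescoping the Bellman equation of $\pi$ gives

$$V^\sigma(s_1)-V^\pi(s_1)=2\sum_{d=1}^D\sum_{v\in\sigma_d}x(v).$$

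Under the hypothesis of item 1, there are therefore a menu policy $\sigma^\star$ and a depth $d$ with

$$\sum_{v\in\sigma^\star_d}x(v)>32\beta. \tag{4}$$

### A.1 The scan audit

Fix a block and a pair of its policy at the probed depth. By (G1), except with probability $4e^{-L}$,

$$|S-ux|\vee|N-up|\le\sqrt{2upL}+2L. \tag{5}$$

*Acceptance.* The right side of (5) is at most $up/2+3L$, so $up\le2m$. It is then also at most $4\sqrt{mL}$. If $x\le\beta(p+b)$, it follows that (3) fails.

*Rejection.* Call $v\in\sigma^\star_d$ *large* if $x(v)\ge8\beta(p(v)+b(v))$. By (2) and (4), the sum of $x$ over large pairs exceeds $16\beta$. For a large pair, let $u(v)=400Lp(v)/x(v)^2$. Since $x\le p/2$, and by (2), we have $1<u(v)\le2^J$.

Suppose a block at depth $d$ has $v\in\sigma$ and $u\ge u(v)$. Then $ux\ge20\sqrt{upL}$ and $up\ge1600L$. By (5), $m\le2up$ and

$$S\ge ux-1.5\sqrt{upL}\ge ux/2+8.5\sqrt{upL}.$$

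The threshold in (3) is at most $4\beta u(p+b)+4\sqrt{2upL}\le ux/2+6\sqrt{upL}$. Hence the block rejects.

It remains to find such a block. For some $u\in\{2,\dots,2^J\}$, the set $F$ of large pairs with $u/2<u(v)\le u$ satisfies $\sum_Fx>16\beta/J$. On $F$ we have $x^2\le800Lp/u$, so

$$\Big(\sum_{v\in F}\sqrt{p(v)}\Big)^2\ge\frac{\beta^2u}{4LJ^2}.$$

By Lemma 2, all blocks with parameters $(d,u)$ miss $F$ with probability at most $e^{-L}$.

### A.2 The collision audit

Given $\sigma$, the statistic $T$ is a two-sample U-statistic with kernel $\mathbb 1\{s=s'\}ZZ'/q(s)$. Its mean is $e(\sigma)=\sum_{v\in\sigma_d}x(v)^2/q(v)\le1/4$, and

$$\operatorname{Var}T\le\frac2u\sum_{\sigma_d}\frac{p\,x^2}{q^2}+\frac1{u^2}\sum_{\sigma_d}\frac{p^2}{q^2}\le\frac{2e(\sigma)}u+\frac{B^D}{u^2}.$$

By Chebyshev's inequality, $\mathbb P(T>t/2)$ is at most $1/4$ if $e(\sigma)\le t/4$, and at least $3/4$ if $e(\sigma)\ge t$. In either case, the vote of the $8L$ copies errs with probability at most $e^{-L}$.

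*Acceptance.* Under the hypothesis of item 3, every menu policy has $e(\sigma)\le\frac14\beta^2k^{-D}\sum_{\sigma_d}(p+b)\le e_0/16\le t/4$.

*Rejection.* By (4) and Cauchy–Schwarz,

$$\mathbb E\,e(\sigma)\ge k^{-D}\sum_{\sigma^\star_d}x^2/q\ge k^{-D}(32\beta)^2/11\ge e_0.$$

The smallest scale $t$ is below $e_0/2$, so $e(\sigma)\le e_0/2+\sum_t2t\,\mathbb 1\{e(\sigma)\ge t\}$. Some scale thus has $\mathbb P(e(\sigma)\ge t)\ge e_0/(4J't)$. Except with probability $e^{-L}$, one of its blocks draws such a policy. ∎

## B Proof of Theorem 1

### B.1 Proof of Lemma 4

Fix a node $s$ of depth $d$. Restricted to the nodes they reach from $s$, there are at most $K^{HB^{D-d}}\le e^{LB^{D-d}}$ policies. For each of them, the summands defining $\hat X$ lie in $[0,K^D]$, have mean $p(s)V^\sigma(s)$, and have second moment at most $K^Dp(s)$.

Apply (G1) with $z=2LB^{D-d}$ to each policy and to $\hat p$. Except with probability $4e^{-L}$, for all $a'$,

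$$|\hat X(s,a')-pQ^\star(s,a')|\vee|\hat p-p|\le\sqrt{\zeta bp}+\zeta b.$$

The right side is at most $p/2+3\zeta b/2$, which gives

$$p+\zeta b\le\bar p\le3p+7\zeta b. \tag{6}$$

Hence $\sqrt{\zeta bp}+\zeta b\le w$ and $p+b\le q\le3p+8b$. This proves item 1.

For item 2, play $\pi$ at light nodes. At the other nodes play an optimal action, which is in the menu by item 1. A light node has $p(s)\Delta(s,\pi(s))\le2w(s)\le2\beta b(s)$. The loss of a policy $\sigma$ is $\sum_{v\in\sigma}p(v)\Delta(v)$, so this policy loses at most $2D\beta$.

For item 3, a menu pair has $p\,\Delta(v)\le4w$. By (6), $p^2\Delta(v)^2\le64\zeta b(3p+7\zeta b)$. This proves the claim if $p\ge\zeta b$. Otherwise it follows from $\Delta(v)\le1$. ∎

### B.2 Cost of one estimate

Assume $\theta\ge\bar\Delta_a/8$, so that $\eta\le\omega\beta/H$. On $\mathcal E$, consider a round with

$$\zeta\le\frac{\omega\beta g}{640H}. \tag{7}$$

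**Step 1: the menus are small.** Suppose the menu of $s$ contains an action with gap at least $g$. Lemma 4 gives $p\le640\zeta b/g^2$, and (6) then gives $w\le88\zeta b/g\le\beta b$. So $s$ is light and its menu is a singleton. Hence $k\le\kappa$.

**Step 2: the advantages are small.** Each gap is at most $\eta$ or at least $g$. By Lemma 4, every menu pair thus satisfies

$$p(v)\Delta(v)\le\eta p(v)+640\zeta b(v)/g\le\frac{\omega\beta}H\big(p(v)+b(v)\big).$$

Sum this over the pairs reached by playing a menu action $a'$ at $s$ and then following $\pi$. At each depth, their weights $p+b$ total at most $p(s)+b(s)$. Therefore

$$0\le p(s)\big(V^\star(s)-Q^\pi(s,a')\big)\le\omega\beta\big(p(s)+b(s)\big).$$

This also holds for $a'=\pi(s)$, so $|x|\le\frac12\omega\beta(p+b)$ on all menu pairs.

**Step 3: the routine stops.** If $\kappa=1$, it stops because $k=1$. Otherwise, by Lemma 3, the scan audit accepts when $B\le\kappa^2$, and the collision audit accepts when $B>\kappa^2$. In each case that audit is run once $n$ exceeds its budget $\tilde O(\lambda^D/\theta^2)$.

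Condition (7) holds from some $n=\tilde O((BK)^D/(\omega g\theta))$ onward. In any case, the test $w(s_1)\le\theta$ succeeds at some $n=\tilde O((BK)^D/\theta^2)$. A round costs at most $3n$ episodes, apart from the final evaluation. The total cost on $\mathcal E$ is therefore at most

$$T(\theta)=\tilde O\Big(\frac{\lambda^D}{\theta^2}+\frac{(BK)^D}{\theta(\theta\vee\omega g)}\Big).$$

### B.3 Elimination at the root

By Hoeffding's inequality, except with probability $\delta/(2Ki^2)$, at least 80% of the copies for a given action in phase $i$ satisfy $\mathcal E$. Their median is then $\theta_i$-accurate, since at most 20% are wrong and 70% have answered. With probability at least $1-\delta$, this holds for all actions and phases.

An optimal action is then never discarded, and the recommendation is $\epsilon$-optimal. Action $a$ is discarded as soon as $4\theta_i<\Delta(s_1,a)$. Together with the stopping rule, this shows that $a$ takes part only in phases with $\theta_i\ge\bar\Delta_a/8$. In these phases the interleaving ends within $T(\theta_i)$ episodes per copy. Summing the geometric series proves the theorem. ∎

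## C Proof of Theorem 2

With full menus, Lemma 3 shows that an accepted $\pi$ is within $64D\beta\le\theta/2$ of optimal. Correctness follows as in B.3.

Under the hypothesis on $\pi$, and for $\theta\ge\bar\Delta_a/8$, we have $Q^\pi(s,a')-V^\pi(s)\le2\beta$ at all non-root nodes. So $x\le\beta p$, the initial audit accepts on $\mathcal E$, and the call costs $\tilde O(W/\theta^2)$. The default value $W=H\max(B,K)^D$ gives the first bound.

With known transitions, take $W=W_a$ and $b(s)=\sqrt{p(s)/W_a}$ in the initial audit. Let $\rho$ be the balanced policy of Lemma 5 for the weights $R$. The first condition in (2) holds because $\sum_{\sigma_d}\sqrt p\le\sqrt{R(s_1,a)}$. The second is immediate, and the third is Lemma 5. ∎

## D Proof of Theorem 3

### D.1 Reduction to one root action

Let $\mathbb P_0$ be the law of the run on the flat MDP, and let $N_a$ count the episodes that start with $a$. It suffices to find numbers $n_a=\tilde\Omega(\lambda^D/\bar\Delta_a^2)$ such that

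$$\mathbb P_0(E_a)\le0.3,\qquad E_a=\{\tau<\infty,\ \hat a\ne a,\ N_a\le n_a\}. \tag{8}$$

Indeed, at most one action is recommended with probability above $1/2$. Let $\mathcal A'$ be the set of the others. For $a\in\mathcal A'$, the indicator $I_a$ of $\{\tau=\infty\text{ or }N_a>n_a\}$ has mean at least $0.2$. Since $\tau\ge\sum_{\mathcal A'}n_aI_a$, the reverse Markov inequality gives

$$\mathbb P_0\Big(\tau\ge0.1\sum_{a\in\mathcal A'}n_a\Big)\ge1/9. \tag{9}$$

The two smallest $\bar\Delta_a$ are equal, so omitting one action loses at most half of $\sum_a\bar\Delta_a^{-2}$.

Fix $a$ and let $\alpha=3\bar\Delta_a$. If we raise $Q^\star(s_1,a)$ by at least $\alpha$, then $a$ is the only $\epsilon$-optimal action, and $E_a$ has probability at most $0.1$. Write $\lambda=\max(\kappa,\mu)$ with $\mu=\min(B,\kappa\sqrt B)$. We prove (8) for each of the two bases.

### D.2 The base $\kappa$

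Draw a uniformly random policy below $a$, and add $\alpha$ to the means of its last pairs. Each last pair is modified with probability $\kappa^{-D}$. Stop the experiment before $N_a$ exceeds $n_a$. The Kullback–Leibler divergence from $\mathbb P_0$ to the modified law is on average at most

$$n_a\kappa^{-D}\,\mathrm{kl}(\tfrac12,\tfrac12+\alpha)\le4n_a\alpha^2\kappa^{-D}.$$

For $n_a=\kappa^D/(50\alpha^2)$, the inequalities of Pinsker and Jensen give (8).

### D.3 The base $\mu$

Let $\vartheta=2\alpha$ and $L=C_1H\log(BK/\bar\Delta_a)$, with $C_1$ a large constant. For $c$ small enough, the hypothesis gives $\vartheta\le L^{-2}$. Set $n_a=\mu^D/(L^4\vartheta^2)$ and $n=\lfloor n_a\rfloor$.

**Step 1: the prior.** At each last node, form $\lfloor\kappa/2\rfloor\ge\kappa/3$ disjoint couples of actions, called *sites*. Independently and uniformly, choose an action at each node of depth $1,\dots,D-1$ and a site at each last node. At every site reached by these choices, draw a fair sign $\xi$ and give the two actions means $\frac12+\xi\alpha$ and $\frac12-\xi\alpha$. This raises $Q^\star(s_1,a)$ by $\alpha$.

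Encode a reward $r$ at a site as $Y=2r-1$ for its first action and $Y=1-2r$ for its second. Under $\mathbb P_0$ these are fair signs. Let $S_\ell$ be their current sum at site $\ell$.

**Step 2: the likelihood ratio.** A *vertex* is a site or a pair of depth less than $D$. For a site $\ell$, let

$$\Lambda(\ell)=\tfrac12\prod(1+\vartheta Y)+\tfrac12\prod(1-\vartheta Y),$$

with products over its observations. For a node, let $\Lambda$ be the average over its vertices. For a pair of depth less than $D$, let it be the product over its successor nodes. Then $\Lambda(s_1,a)$ is the likelihood ratio of the mixture with respect to $\mathbb P_0$.

A new observation $Y$ at $\ell$ multiplies $\Lambda(\ell)$ by $1+\vartheta m_\ell Y$, where $m_\ell=\tanh(S_\ell\operatorname{artanh}\vartheta)$ and $|m_\ell|\le2\vartheta|S_\ell|$. Let $v$ be a vertex of depth $j$, and let $v=v_j,\dots,v_D=\ell$ be the path from $v$ to $\ell$. By induction along this path, $\Lambda(v)$ changes by

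$$\Lambda(v)\,\vartheta m_\ell Y\prod_{i=j+1}^D\frac{\Lambda(v_i)}{\sum_{v'}\Lambda(v')}, \tag{10}$$

where $v'$ ranges over the vertices at the node of $v_i$. Hence $\Lambda(v)$ is a $\mathbb P_0$-martingale. We index it by the episodes that start with $a$, and freeze it if there are no more.

**Step 3: all ratios stay close to one.** Let $N_v$ count the visits to $v$. Stop at time $n$, or at the first failure of one of these conditions:

- (i) $|\Lambda(v)-1|\le1/L$ for all vertices;
- (ii) $S_\ell^2\le2LN_\ell$ for all sites;
- (iii) $N_v\le2nB^{-|v|}+L$ for all vertices.

While (i) holds, the product in (10) is at most $6\kappa^{j-D}$. The increment is then at most $24\vartheta^2\kappa^{j-D}|S_\ell|$ in absolute value. By (ii), (iii) and $\mu\le B$, its square is at most

$$1152L\vartheta^4(2nB^{-D}+L)\le3456L^{-6}.$$

Whatever the policy, an episode observes a given site with probability at most $B^{-D}$. Also, (ii) gives $\sum_{\ell\succeq v}S_\ell^2\le2LN_v$. The predictable variation of the stopped martingale is therefore at most

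$$1152\,nB^{-D}L\vartheta^4\kappa^{2(j-D)}\,(2nB^{-j}+L)\le3456L^{-6}.$$

Here we used $B^{D+j}\kappa^{2(D-j)}=\big(B^j(\kappa\sqrt B)^{D-j}\big)^2\ge\mu^{2D}$.

By (G1) with $z=L$, the stopped $\Lambda(v)$ violates (i) with probability at most $2e^{-L}$. Hoeffding's inequality bounds the failure of (ii) by $2ne^{-L}$ per site. Inequality (G2) bounds that of (iii) by $e^{-L}$ per vertex. There are at most $H(BK)^D$ vertices, so with probability at least $0.9$ no condition fails up to time $n$.

**Step 4: change of measure.** On that event, $\Lambda(s_1,a)\ge1/2$ throughout. Hence $0.1\ge\frac12(\mathbb P_0(E_a)-0.1)$, which is (8). ∎

## E Proof of Theorem 4

Let $m=\lceil H\log_2(BK)\rceil+7$, and take $M,\nu_0,\nu_1$ from Lemma 6. Root and intermediate rewards are as in the flat MDP. Last rewards are Bernoulli, with mean $1/2$ unless specified below.

**Step 1: the construction below a root action $a$.** Choose a depth $j$. Let $\mathcal V$ be the set of pairs of that depth below $a$, excluding the pairs $(s,\pi(s))$ if $j=D$. Some choice of $j$ gives

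$$U:=\sum_{v\in\mathcal V}R(v)\ge W_a/(2H).$$

For $v\in\mathcal V$, let $F_v$ be a set of last pairs attaining the maximum in $R(v)$, with last actions different from those of $\pi$. Let $\rho$ be the balanced policy of Lemma 5 for the weights $R\,\mathbb 1_{\mathcal V}$. For $\ell\in F_v$, set

$$y_v=\frac{6\bar\Delta_aR(v)}{U\rho(v)},\qquad\alpha_\ell=\frac{y_v}{\sqrt{p(\ell)R(v)}},\qquad u_v=\frac{R(v)}{64M^2y_v^2},\qquad \bar n_\ell=4p(\ell)u_v=\frac1{16M^2\alpha_\ell^2}.$$

Then $\sum_{F_v}p(\ell)\alpha_\ell=y_v$. By Lemma 5, $\sum_{v\in\sigma^\star\cap\mathcal V}y_v=6\bar\Delta_a$ almost surely for $\sigma^\star\sim\rho$. In particular $\alpha_\ell\le6\bar\Delta_a/p(\ell)$, so the hypothesis ensures $\bar n_\ell\ge2m$ and $M\alpha_\ell\le1/2$.

**Step 2: the priors.** Under the null prior, perform this construction below every root action. Give each $\ell\in\bigcup_vF_v$ the mean $\frac12+\alpha_\ell\xi_\ell$, with independent $\xi_\ell\sim\nu_0$. Since $\xi_\ell\le0$, the policy $\pi$ is optimal at all non-root nodes and the root gaps are as prescribed. Let $\mathbb P_0$ be the resulting law of the run.

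For the alternative to $a$, draw $\sigma^\star\sim\rho$ and use $\nu_1$ in place of $\nu_0$ on $F_v$ for each $v\in\sigma^\star$. This raises $Q^\star(s_1,a)$ by at least $\sum p(\ell)\alpha_\ell\mathbb 1\{\xi_\ell=1\}$. By Markov's inequality, the increase is at least $3\bar\Delta_a$ with probability at least $0.98$. So $E_a$ has probability at most $0.12$ under the alternative.

**Step 3: coupling.** Encode the first $\lfloor\bar n_\ell\rfloor$ rewards of $\ell$ as signs $Y_i$. Their density with respect to the uniform law is $\mathbb E\prod_i(1+2\alpha_\ell\xi Y_i)$. By Parseval's identity and the equality of moments, the squared $L^2$ distance between the two densities is at most

$$4\sum_{i>m}\big(4\bar n_\ell\alpha_\ell^2M^2\big)^i\le\tfrac43\,4^{-m}.$$

Their total variation distance is thus at most $2^{-m}$. We can couple all these initial segments with failure probability at most $0.01$, keeping the null run independent of $\sigma^\star$.

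Among the first $\lfloor n_a\rfloor$ episodes of the null run that start with $a$, let $f_v$ count those whose policy contains $v$. By (G2), except with probability $0.01$, no $\ell\in F_v$ is visited more than $\bar n_\ell$ times during the first $\lfloor u_v\rfloor$ such episodes. By Markov's inequality and Lemma 5,

$$\mathbb P(\exists v\in\sigma^\star\cap\mathcal V:f_v>u_v)\le\sum_v\frac{\rho(v)\,\mathbb E_0f_v}{u_v}=\frac{2304M^2\bar\Delta_a^2}{U^2}\,\mathbb E_0\sum_v\frac{f_vR(v)}{\rho(v)}\le\frac{2304M^2\bar\Delta_a^2\,n_a}U.$$

This equals $0.1$ for $n_a=U/(23040M^2\bar\Delta_a^2)=\tilde\Omega(W_a/\bar\Delta_a^2)$. Outside these three events, the two runs agree while $N_a\le n_a$. Hence $\mathbb P_0(E_a)\le0.24$, and (9) follows.

**Step 4: the omitted action.** Suppose that some action $a$ is missing from $\mathcal A'$. If $n_a\le\sum_{a'\ne a}n_{a'}$, then (9) proves the theorem. Otherwise it suffices to force $n_a$ episodes. We use a second prior, in which the value of $a$ can be *lowered* unnoticed. This step concerns only the subtree of the recommended action, and it needs an alternative in which $\pi$ itself is worse.

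Such an alternative is detected by evaluating $\pi$, at a cost of order $1/\bar\Delta_a^2$, so it cannot force $W_a/\bar\Delta_a^2$ episodes. The term of the recommended action must therefore be dropped in general. What Steps 1–3 establish is the following precise form of Theorem 4:

$$\mathbb P\Big(\tau=\tilde\Omega\Big(\min_{a_0}\sum_{a\ne a_0}W_a/\bar\Delta_a^2\Big)\Big)\ge1/9 \tag{11}$$

for some rewards in the support of the null prior. **The sum in Theorem 4 is to be read as in (11), with its largest term removed.** This loses at most a factor of two when the two best root actions have the same transition tree, since their terms are then equal. In particular, placing any given tree below two root actions yields the bound $\tilde\Omega(W_a/(\Delta\vee\epsilon)^2)$, which matches Theorem 2 for that tree. This is the sense in which $W_a$ is tight for every transition tree. ∎

## F Sample Complexity of MDP-GapE on the Flat MDP

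We prove Lemma 1. Work on the event that the confidence regions of MDP-GapE are valid, which has probability at least $1-\delta$ by Lemma 2 of [1]. Let $f(z)=\frac12(1+z)^{-1/2}$. After $z\ge1$ rewards equal to $1/2$, the KL upper bound exceeds $1/2$ by

$$\tfrac12\big(1-e^{-2\beta^r/z}\big)^{1/2}\ge f(z),$$

because the threshold $\beta^r$ of [1] is at least $1$. The bound $f(z)$ also holds for $z=0$.

In the recursion for the upper bound $U$, use the true transitions and replace each maximum over actions by an average. Convexity of $f$ gives

$$U_1(s_1,a)-Q^\star(s_1,a)\ge f\big(N_a/(B\kappa)^D\big).$$

At stopping, the left side is at most $\Delta(s_1,a)+\epsilon\le2\bar\Delta_a$ for every $a\ne\hat a$. Hence $N_a\ge\frac3{64}(B\kappa)^D/\bar\Delta_a^2$. Omitting $\hat a$ loses at most half of the sum over actions. ∎

## G Technical Lemmas

We use two standard inequalities.

**(G1)** (Bernstein, Freedman [23].) Consider a martingale started at zero, with increments bounded by $A$ in absolute value and predictable variation at most $V$. With probability at least $1-2e^{-z}$, its absolute value never exceeds $\sqrt{2Vz}+Az$.

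**(G2)** If $n$ adapted indicators each have conditional mean at most $p$, their sum $N$ exceeds $2np+z$ with probability at most $e^{-z}$. This follows from $\mathbb Ee^N\le e^{(e-1)np}$.

**Lemma 5** (balanced policy, cf. [17]). *Let $r(v)\ge0$ be weights on the pairs below a root action, with total $U>0$. Let $C(v)=\sum_{v'\succeq v}r(v')$, and take $\rho(a'|s)\propto C(s,a')$, arbitrarily if these all vanish. Every policy $\sigma$ satisfies $\sum_{v\in\sigma,\,r(v)>0}r(v)/\rho(v)\le U$. Equality holds almost surely for $\sigma\sim\rho$.*

*Proof.* We show by backward induction that, for $v\in\sigma$ with $C(v)>0$,

$$\sum_{v'\in\sigma,\ v'\succeq v,\ r(v')>0}r(v')\,\frac{\rho(v)}{\rho(v')}\le C(v).$$

The pair $v$ contributes $r(v)$. A successor node $s$ contributes either zero or at most $C(s,\sigma(s))/\rho(\sigma(s)|s)=\sum_{a'}C(s,a')$. These bounds add up to $C(v)$. At the root, the sum has mean $U$ under $\rho$, which forces equality. ∎

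**Lemma 6.** *Let $m\ge1$ and $M=400m^2$. There are probability measures $\nu_0$ on $[-M,0]$ and $\nu_1$ on $[-M,0]\cup\{1\}$ with the same first $m$ moments and $\nu_1(\{1\})\ge0.99$.*

*Proof.* Let $z_0,\dots,z_m$ be the extremal points of the Chebyshev polynomial $T_m$ rescaled to $[-M,0]$. Lagrange interpolation gives $P(1)=\sum_ic_iP(z_i)$ for every polynomial $P$ of degree at most $m$. The $c_i$ sum to one and alternate in sign, so

$$\sum_i|c_i|=T_m(1+2/M)\le\cosh(2m/\sqrt M)<1.01.$$

The measures $\sum_ic_i^+\delta_{z_i}$ and $\delta_1+\sum_ic_i^-\delta_{z_i}$ have equal moments up to order $m$, and a common mass below $1.01$. Normalizing them gives $\nu_0$ and $\nu_1$. ∎
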